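# BLIND DECONVOLUTION OF DIRICHLET PROCESSES IN A DISCRETE BIVARIATE SURVIVAL MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the urn model of Bulla, Muliere and Walker, two lifetimes are written as $X=A+B$ and $Y=A+C$, with independent priors on the laws of the three components. We ask whether the random law of $X$ alone determines the law of the common component. The question is settled for Dirichlet process priors whose base measures charge every non-negative integer. With prior probability one, the convolution determines its two factors up to order if and only if $\sum_j(\alpha^A_{j+1}/\alpha^A_j+\alpha^B_{j+1}/\alpha^B_j)=\infty$, where $\alpha^A,\alpha^B$ are the base measures. A second series decides whether the order is determined. For all these priors the two margins together almost surely determine the joint law. Consequences for estimation from unpaired lifetimes are derived.

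*Key words and phrases:* Bayesian nonparametrics, blind deconvolution, Dirichlet process, identifiability, Pólya urn scheme, random entire function.

## 1. Introduction

The dependence between two lifetimes is normally learned from couples in which both are recorded. Many records, however, concern only one member of a couple: a single twin, or an annuitant whose spouse was not followed. It is then important to know what a prior makes of them.

Bulla, Muliere and Walker (2007) modelled coupled lifetimes on $\mathbb N_0=\{0,1,\ldots\}$ as $X=A+B$ and $Y=A+C$, generating the components from three independent urn schemes of Walker and Muliere (1997). Souto Arias and Cirillo (2021) applied the model to joint and survivor annuities. Each margin is a convolution of two random distributions, and the covariance is the variance of the common factor. In the classical sense a margin cannot identify that factor, since $A$ may be absorbed into $B$ and $C$. For a Bayesian, what matters is identification outside a set of prior probability zero (Doob (1949); Florens, Mouchart and Rolin (1990)).

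Classical identification results use more than one coordinate. Kotlarski (1967) recovered the three components, up to location, from the joint law when its characteristic function does not vanish. Gassiat, Le Corff and Lehéricy (2022) used the factorization of entire functions to remove unknown noise from multivariate signals. Xu, Liu, Tong and Kailath (1995) separated a signal from several finite filters without common zeros. A single convolution may have many factorizations; see Klich (2026) for a recent study of counting distributions. We know of no result deciding when a nonparametric prior singles out one of them.

In this paper the question is answered for urns with constant strength of belief, that is, for Dirichlet processes. This is the case used in the dependent analysis of Bulla, Muliere and Walker (2007). The centering distributions are arbitrary, subject to having support $\mathbb N_0$. Given the law of $X$, the conditional distribution of the law of $A$ has one, two or infinitely many support points, and two explicit series tell which. Poisson centers permit recovery, because the harmonic series diverges.

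The main part of the proof sorts the zeros of a product of two random entire functions, and it draws on two known ideas. One is the trace test for polynomial systems of Sommese, Verschelde and Wampler (2002); see also Leykin, Rodriguez and Sottile (2018). We prove a quantitative version for infinitely many zeros. The other is the rigidity of sums of zeros, found for Gaussian entire functions by Ghosh and Peres (2017) and Ghosh and Krishnapur (2021).

Section 2 describes the prior. Section 3 gives the results for one margin and for two. Section 4 turns to estimation from unpaired data, and Section 5 contains an example. The longer proofs are in the Appendices.

## 2. Preliminaries

Fix strengths $c^A,c^B,c^C>0$ and centering distributions $G^A,G^B,G^C$ with support $\mathbb N_0$. Put $\alpha^A_j=c^AG^A(\{j\})$, and similarly for $B$ and $C$. Thus $\alpha^A,\alpha^B,\alpha^C$ are arbitrary positive summable sequences. The Generalized Pólya Urn with parameters $\alpha_j$ and $\beta_j=\sum_{i>j}\alpha_i$ has as its de Finetti measure the Dirichlet process of Ferguson (1973) with base measure $\alpha$. The prior can therefore be described as follows.

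**Definition 1.** Let $a_j$, $j\in\mathbb N_0$, be independent gamma variables with shapes $\alpha^A_j$ and unit scale, and let $P_A(j)=a_j/\sum_ia_i$. Construct $P_B$ and $P_C$ independently in the same way from $\alpha^B$ and $\alpha^C$. The law of the lifetimes is

$$P_{XY}(x,y)=\sum_{k=0}^{x\wedge y}P_A(k)P_B(x-k)P_C(y-k).\tag{2.1}$$

The margins of (2.1) are $P_X=P_A*P_B$ and $P_Y=P_A*P_C$. When second moments exist, the covariance is $\sigma_A^2$, the variance of $P_A$. We write $f(z)=\sum_ja_jz^j$, and $g,h$ for the corresponding series of $B,C$. Unless otherwise stated, "a.s." refers to the prior.

**Definition 2.** A positive sequence $\alpha$ is *light* if $\sum_jj^s\alpha_j<\infty$ for every $s\ge0$.

Lightness is not assumed in our propositions. It only separates two methods of proof.

## 3. Recovering the Components

### 3.1. One margin

Define

$$R=\sum_{j=0}^\infty\left(\frac{\alpha^A_{j+1}}{\alpha^A_j}+\frac{\alpha^B_{j+1}}{\alpha^B_j}\right),\qquad D=\sum_{j=0}^\infty\left(\log\frac{\alpha^A_j}{\alpha^B_j}\right)^2 .$$

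Our main result is the following.

**Proposition 1.** *Under the prior of Definition 1, let $\nu$ be the conditional distribution of $P_A$ given $P_X$. The following hold a.s.*

1. *If $R=\infty$ and $D=\infty$, then $\nu$ is the point mass at $P_A$.*
2. *If $R=\infty$ and $D<\infty$, then $\nu$ is carried by the two distinct points $P_A$ and $P_B$, and charges both.*
3. *If $R<\infty$, then $\nu$ is not carried by any finite set. Moreover $\sigma_A^2$ is finite, and its conditional distribution given $P_X$ is not carried by any finite set.*

The role of $R$ can be seen as follows. With light base measures, $P_X$ reveals the zeros of $fg$, and the problem is to assign each zero to its factor. The weights $a_j$ tend to zero very rapidly, but an inversion $a_j>a_{j-1}$ occurs with probability about $\alpha^A_j/(\alpha^A_{j-1}+\alpha^A_j)$.

If these probabilities have infinite sum, there are arbitrarily large discs in which the zeros of $f$ add up to almost exactly $0$ (Lemma 4). No set obtained by splitting the zeros of $f$ or of $g$ has this property (Lemma 6). If inversions eventually stop in both factors, large negative zeros can be exchanged between $f$ and $g$, and the prior does not rule out the result (Lemma 8). For base measures that are not light, a translated copy of one factor appears far out in the tail of $P_X$ (Lemma 7).

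**Remark 1.** The series $R$ does not involve the strengths of belief, but $D$ does. If $G^A=G^B$ and $c^A\ne c^B$, then $D=\infty$.

### 3.2. Both margins

The second margin removes whatever ambiguity is left.

**Proposition 2.** *Under the prior of Definition 1, the triple $(P_A,P_B,P_C)$, and hence $P_{XY}$, is a.s. equal to a measurable function of $(P_X,P_Y)$.*

Thus, although the prior is elicited from separate guesses at the margins and at the covariance, it leaves no uncertainty about the dependence once the margins are known.

## 4. Estimation from Unpaired Lifetimes

Write $\theta=(P_A,P_B,P_C)$, with the total variation topology on each coordinate, and let $S_\theta$ be the survival function of (2.1). An *unpaired sample* of size $n$ consists of the first lifetimes of $n$ couples and the second lifetimes of $n$ other couples, without censoring. Let $\hat S_n$ denote the posterior mean of $S_\theta$.

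**Proposition 3.** *Under the prior of Definition 1, almost every $\theta$, with margins $P_X,P_Y$, has the following properties.*

1. *Based on an independent sample from $P_X$ alone, the posterior distribution of the law of $A$ is consistent at $P_A$ if and only if $R=D=\infty$.*
2. *Based on an unpaired sample from any bivariate law with margins $P_X,P_Y$, we have $\sup|\hat S_n-S_\theta|\to0$ with probability one.*
3. *There is a sequence $m_n\to\infty$, depending on $\theta$, with the following property. If an unpaired sample of size $n$ and $m_n$ complete couples are drawn from the product law $P_X\otimes P_Y$, then $\sup|\hat S_n-S_\theta|\to0$ in probability. In particular, $\hat S_n$ is then inconsistent.*

**Proof.** By martingale convergence, as in Doob (1949), the posterior converges weakly to the conditional distribution given the whole data sequence. In the first two experiments this sequence determines the sampled margins, and given them it is independent of $\theta$. The limits are therefore $\nu$ and, by Proposition 2, the point mass at $\theta$. Fubini's theorem gives these limits for almost every fixed $\theta$.

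Part 1 now follows from Proposition 1. For part 2, the posterior mean of each cell probability in (2.1) converges, and Scheffé's lemma gives uniformity. The law of an unpaired sample depends only on the margins.

For part 3, first fix the number $m$ of complete couples. Their likelihood is a bounded continuous function of the parameter and is positive at $\theta$. So the posterior still converges to the point mass at $\theta$. Choose increasing $n_m$ such that, with $m$ couples and $n\ge n_m$, the event $\sup|\hat S_n-S_\theta|>1/m$ has probability below $1/m$. Put $m_n=m$ for $n_m\le n<n_{m+1}$. Finally, $S_\theta(0,0)$ exceeds its value under the product law by

$$P_{XY}(0,0)-P_X(0)P_Y(0)=P_X(0)P_Y(0)\left(\frac1{P_A(0)}-1\right)>0.\qquad\square$$

**Remark 2.** The product law is itself of the form (2.1), with $A=0$, and it explains an unpaired sample exactly as well as $P_{XY}$ does. The certainty in part 2 therefore comes from the prior. Part 3 shows that it can outweigh a growing number of complete couples.

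## 5. An Example

Center $A$ and $B$ on Conway–Maxwell–Poisson distributions,

$$G(\{j\})\propto\frac{\lambda^j}{(j!)^\kappa},\qquad \lambda>0,\ \kappa\ge0,$$

with $\lambda<1$ if $\kappa=0$. The geometric and Poisson laws correspond to $\kappa=0$ and $\kappa=1$. Here $\alpha_{j+1}/\alpha_j=\lambda(j+1)^{-\kappa}$. Also $\log(\alpha^A_j/\alpha^B_j)$ is a linear combination of $1$, $j$ and $\log j!$, so $D<\infty$ only when $\alpha^A=\alpha^B$. Proposition 1, together with symmetry in the second row, gives Table 1.

Table 1. What the law of $X$ reveals about the common component.

| Parameters | Conditional distribution of $P_A$ given $P_X$ |
|---|---|
| $\kappa_A\wedge\kappa_B\le1$, $\alpha^A\ne\alpha^B$ | point mass at $P_A$ |
| $\kappa_A\wedge\kappa_B\le1$, $\alpha^A=\alpha^B$ | mass $1/2$ at each of $P_A$, $P_B$ |
| $\kappa_A\wedge\kappa_B>1$ | infinite support |

For their skin graft data, Bulla, Muliere and Walker (2007) took unit strengths and Poisson centers with different means. This is the first row. Under that prior, the covariance between the survival times of the two kinds of graft is a.s. a function of the survival law of closely matched grafts alone. It ceases to be so if both exponents are raised from $1$ to $1+\varepsilon$.

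We do not give rates in Proposition 3. The proofs use extremely small tail probabilities, so they do not show that the effect is visible at practical sample sizes. Urns whose strength of belief varies with $j$ are not covered.

## Appendix A. Zeros of the Generating Function

In this Appendix all base measures considered are light, and we write $\alpha=\alpha^A$. Constants $K$, and those implied by $O(\cdot)$, may depend on the realization.

By the beta–gamma identity we may take $a_j=\gamma_je^{-\tau_j}$. Here $\gamma_j$ is gamma with shape $1+\alpha_j$, $\tau_j$ is exponential with rate $\alpha_j$, and all these variables are independent. We have $P[\gamma_j<x]\le x$ for $x\le1$, $\sup_jE\gamma_j^2<\infty$ and $P[\tau_j<j^5]\le j^5\alpha_j$. By the Borel–Cantelli lemma, a.s. for all large $j$,

$$j^{-2}\le\gamma_j\le j,\qquad\tau_j\ge j^5.\tag{A.1}$$

Hence $f$ is entire and $\log f(r)=O((\log r)^{5/4})$. It has order zero and is not a polynomial. By Hadamard's theorem it has infinitely many zeros $\zeta$, and $f(z)=a_0\prod(1-z/\zeta)$. So the zeros determine $P_A$.

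Given $L$, apply Jensen's formula on a disc of radius $r^2$ centered at a fixed point where $|f|\ge L+1$. Uniformly in $|w|\le L$, this gives

$$\#\{z:|z|\le r,\ f(z)=w\}=O\big((\log r)^{1/4}\big).\tag{A.2}$$

Given $f-a_0$ and $g$, only countably many values of $a_0$ give $f$ a multiple zero or a zero in common with $g$. The same holds with $f$ and $g$ exchanged. Thus the zeros of $fg$ are a.s. simple. We write $Z(f)$ for the zero set of $f$.

Call a locally finite set $W\subset\mathbb C$ *balanced* if

$$\Big|\sum_{\zeta\in W,\ |\zeta|<r}\zeta\Big|\le r^{-1/4}\quad\text{for arbitrarily large }r.$$

**Lemma 4.** *If $\alpha$ is light and $\sum_j\alpha_{j+1}/\alpha_j=\infty$, then $Z(f)$ is a.s. balanced.*

**Proof.** For $t>0$ put $y_j(t)=j-\tau_j/t$, so that $a_jr^j=\gamma_jr^{y_j(t)}$ when $r=e^t$. Let $\mathcal G$ be the event that, for arbitrarily large $t$, one of the $y_j(t)$ exceeds all the others by at least $3/2$.

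Suppose $\mathcal G$ and (A.1) hold. Take such a $t$, large, and let $m$ be the leading index. For $j>t$ we have $y_j\le j-j^4\le-j$. As $t\to\infty$, both $y_m$ and $m$ tend to infinity. So $m\le t$, $\gamma_m\ge t^{-2}$, and

$$\sum_{j\ne m}a_jr^j\le Kt^2r^{y_m-3/2}\le Kt^4r^{-3/2}\,a_mr^m .$$

On $|z|=r$, therefore, $f(z)=a_mz^m(1+u(z))$ with $|u|\le Kt^4r^{-3/2}$. Integrating by parts, the sum of the zeros inside this circle is

$$\frac1{2\pi i}\oint\frac{zf'(z)}{f(z)}\,dz=-\frac1{2\pi i}\oint\log(1+u(z))\,dz=O(t^4r^{-1/2}).$$

Thus $Z(f)$ is balanced on $\mathcal G$.

The two largest $y_j(t)$ tend to infinity with $t$, while $y_j(t)\le j$. Hence $\mathcal G$ is unaffected by changing finitely many $\tau_j$. By Kolmogorov's zero-one law it suffices to show $P[\mathcal G]>0$. Put $\Lambda(k)=\sum_{j>k}(j-k)\alpha_j$, which decreases to $0$.

*Case 1: $\limsup\Lambda(k+2)/\Lambda(k)>0$.* Regard the $\tau_j$ as the first points of independent Poisson processes with rates $\alpha_j$. Take $t=1/\Lambda(k)$ and send each point $s$ of the $j$th process to $j-s/t$. The images form a Poisson process with mean $1$ on $(k,\infty)$ and mean $\Lambda(k+2)/\Lambda(k)$ on $(k+2,\infty)$.

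With probability $e^{-1}\Lambda(k+2)/\Lambda(k)$ there is exactly one image above $k$, and it lies above $k+2$. The required gap then occurs at $t$. The reverse Fatou lemma gives $P[\mathcal G]>0$.

*Case 2: $\Lambda(k+2)/\Lambda(k)\to0$.* Since $\Lambda(m-2)\le\alpha_{m-1}+2\alpha_m+3\Lambda(m)$, we have $6\Lambda(m)\le\alpha_{m-1}+\alpha_m$ for large $m$. Let

$$E_m=\{\tau_{m-1}\ge2\tau_m,\ \text{and }\tau_{m+d}\ge6d\,\tau_m\text{ for all }d\ge1\},\qquad q_m=\frac{\alpha_m}{\alpha_{m-1}+\alpha_m}.$$

The hypothesis gives $\sum q_m=\infty$. Conditioning on $\tau_m$, for large $m$,

$$P[E_m]=\frac{\alpha_m}{\alpha_m+2\alpha_{m-1}+6\Lambda(m)}\ge\frac{q_m}3 .$$

The event $E_m$ is contained in $\{\tau_m\le\tau_{m-1}\}$, which has probability $q_m$. So $P[E_m\cap E_n]$ is at most $q_mq_n$ when $|m-n|\ge2$, and at most $q_m$ otherwise. The inequality of Kochen and Stone (1964), valid when $\sum P[E_m]=\infty$, yields

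$$P[E_m\text{ infinitely often}]\ge\limsup_N\frac{(\sum_{m\le N}P[E_m])^2}{\sum_{m,n\le N}P[E_m\cap E_n]}\ge\frac19 .$$

On $E_m$ take $t=2\tau_m$. Then $y_m=m-1/2$, and $y_j\le m-2$ for every $j\ne m$. Since $\tau_m\to\infty$, we get $P[\mathcal G]>0$. $\square$

**Lemma 5.** *If $\alpha$ is light, then a.s. for every $L$ there is $r_L\ge1$ such that $|z|\ge r_L$ and $|f(z)|\le L$ imply $|f'(z)|\ge|z|$.*

**Proof.** The variables $\ell_j=\log a_j=\log\gamma_j-\tau_j$ are independent, and $\ell_j$ has a density bounded by $\alpha_j$. For $i<j<n$, the event

$$\Big|\ell_n-\ell_j-\frac{n-j}{j-i}(\ell_j-\ell_i)\Big|\le n^2\tag{A.3}$$

has probability at most $2n^2\alpha_n$. As $\sum n^4\alpha_n<\infty$, a.s. only finitely many triples satisfy (A.3).

Let $r=|z|$, and let $\mu=\max_ja_jr^j$ be attained at $m$. As $r\to\infty$ we have $m\to\infty$ and $\mu/r^3\to\infty$, and (A.1) gives $m\le\log r$. Call $i$ *significant* if $a_ir^i\ge\mu(i+m)^{-4}$.

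Suppose there are three significant indices $i<j<n$, one of them being $m$. The three numbers $\ell_k+k\log r$, $k=i,j,n$, lie in an interval of length $4\log(2n)$. The left side of (A.3) is unchanged when a linear function of $k$ is added to $\ell_k$. So it is at most $4(n+1)\log(2n)\le n^2$. Since $n\ge m$, this is impossible for large $r$.

Hence at most one index $k\ne m$ is significant; put $k=0$ if there is none. Then

$$\frac{zf'(z)-kf(z)}{m-k}=a_mz^m+\sum_{i\ne m,k}\frac{i-k}{m-k}a_iz^i .$$

Since $|i-k|/|m-k|\le1+|i-m|\le2(i+m)$, the last sum has modulus at most $2\mu\sum_i(i+m)^{-3}\le\mu/2$. Also $k/|m-k|\le m+1$. If $|f(z)|\le L$, it follows that $\mu/2\le r|f'(z)|+(m+1)L$, which proves the lemma. $\square$

The next lemma is the trace test that we need. The use of monodromy in Step 2 follows the polynomial case cited in the Introduction.

**Lemma 6.** *If $\alpha^A$ and $\alpha^B$ are light, then a.s. every balanced subset of $Z(fg)$ is one of $\emptyset$, $Z(f)$, $Z(g)$, $Z(fg)$.*

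**Proof.** By symmetry, it suffices to show that a balanced subset contains all of $Z(f)$ or none of it. Put $\varphi=f-a_0$. Both (A.2) and Lemma 5 hold for $\varphi$.

*Step 1: the inverse branches of $\varphi$.* Write $\varphi(z)=a_1z+\psi(z)$ and condition on $\psi$. The critical points of $\varphi$ are non-degenerate unless $-a_1$ is one of the countably many critical values of $\psi'$.

Two distinct non-degenerate critical points $z_1,z_2$ move analytically with $a_1$, and the derivative of $\varphi(z_1)-\varphi(z_2)$ with respect to $a_1$ is $z_1-z_2\ne0$. So the triples $(a_1,z_1,z_2)$ giving equal critical values are isolated, and hence countable. Therefore, a.s., all critical points are non-degenerate and have distinct values. By Lemma 5, the set $V$ of critical values is locally finite.

Fix such a $\varphi$, and fix $g$. By Lemma 5, a local inverse $\zeta(w)$ of $\varphi$ satisfies

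$$|\zeta'(w)|\le1/|\zeta(w)|\quad\text{whenever }|w|\le L,\ |\zeta(w)|\ge r_L.\tag{A.4}$$

It therefore stays bounded along any path of finite length, and can be continued along every such path avoiding $V$. On a disc $U$ whose closure avoids $V$, the solutions of $\varphi(z)=w$ thus form analytic branches $\zeta_1(w),\zeta_2(w),\ldots$

The sum $\sum_i|\zeta_i'|$ is bounded on $U$. For the terms with $|\zeta_i|\ge r_L$ this follows from (A.4) and (A.2). The other terms are bounded in number, and $|\varphi'|$ is bounded below on the compact set $\{|z|\le r_L,\ \varphi(z)\in\overline U\}$. By the sub-mean value inequality, on a smaller concentric disc $U_0$,

$$\sum_i\sup_{U_0}|\zeta_i'|<\infty.\tag{A.5}$$

For any set $I$ of indices put $H_I=\sum_{i\in I}\zeta_i'$. By (A.5), $H_I$ can be continued term by term along paths avoiding $V$.

*Step 2: if $p\in I$ and $q\notin I$, then $H_I\not\equiv0$.* Let $w_0$ be the center of $U$. Join $\zeta_p(w_0)$ to $\zeta_q(w_0)$ by a polygonal path avoiding the locally finite set $\varphi^{-1}(V)$. Its image is a loop in $\mathbb C\setminus V$ whose action on the branches does not preserve $I$.

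This loop is homotopic to a finite product of elementary loops, each of which goes from $w_0$ towards one critical value, circles it and returns. One of them, around $v$ say, does not preserve $I$. There is just one critical point above $v$, and it is non-degenerate. So this loop exchanges the two branches that meet at that point and fixes all the others. Exactly one of the two branches therefore belongs to $I$.

Continue $H_I$ along the outward path and let $w\to v$. The derivative of that branch tends to infinity. The sum of the remaining terms stays bounded. Indeed, (A.4) and (A.2) control the solutions with $|\zeta|\ge r_L$, and the other solutions in the sum are near finitely many non-critical preimages of $v$. Hence $H_I\not\equiv0$.

*Step 3: a uniform estimate.* Take $w_0$ real. Fix $p\ne q$ and a compact real interval $J\subset U_0$. The family $\mathcal I=\{I:p\in I,\ q\notin I\}$ is compact in the product topology, and $I\mapsto H_I$ is continuous for uniform convergence on $U_0$, by (A.5). By Step 2 and compactness, there are $d\ge1$ and $\delta>0$ with

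$$\max_{0\le k<d}|H_I^{(k)}(w)|\ge\delta\quad\text{for all }I\in\mathcal I,\ w\in J .$$

The derivatives of $H_I$ up to order $d$ are bounded on $J$, uniformly in $I$.

For finite $I\in\mathcal I$ put $T_I=\sum_{i\in I}\zeta_i$, so that $T_I'=H_I$. Cut $J$ into sufficiently short intervals, independently of $I$. On each of them, the real or imaginary part of $T_I$ has a derivative of some order $k\in\{1,\ldots,d\}$ whose modulus is at least $\delta/4$ throughout.

We use the standard sublevel estimate (see Carbery, Christ and Wright (1999)). If a smooth real function $u$ satisfies $|u^{(k)}|\ge\eta$ on an interval, then the part of that interval where $|u|\le\varepsilon$ has length at most $K_k(\varepsilon/\eta)^{1/k}$, with $K_k$ depending only on $k$. Consequently

$$\operatorname{Leb}\{w\in J:|T_I(w)+b|\le\varepsilon\}\le K\varepsilon^{1/d}\tag{A.6}$$

for all finite $I\in\mathcal I$, all $b\in\mathbb C$ and all $\varepsilon\le1$.

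*Step 4: a union bound.* When $-a_0=w\in J$, the zeros of $f$ are the $\zeta_i(w)$. By (A.5), $|\zeta_i(w)-\zeta_i(w_0)|\le K$ for all $i$. By (A.2), the zeros of $fg$ in $|z|<e^{n+1}$ are therefore drawn from a list, not depending on $w$, of $O(n^{1/4})$ branches and zeros of $g$.

Let $J_n$ be the set of $w\in J$ for which some subset of these zeros contains $\zeta_p(w)$, omits $\zeta_q(w)$, and has sum of modulus at most $e^{-n/4}$. Apply (A.6), with $b$ the sum of the chosen zeros of $g$. This gives

$$\operatorname{Leb}(J_n)\le K\,2^{Kn^{1/4}}e^{-n/(4d)},$$

which is summable. So almost every $w\in J$ belongs to only finitely many $J_n$. For such $w$, no balanced subset contains $\zeta_p(w)$ and omits $\zeta_q(w)$.

There are countably many pairs $p,q$, and countably many intervals $J$ cover $\mathbb R\setminus V$. As $a_0$ has a density and is independent of $(\varphi,g)$, the lemma follows. $\square$

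## Appendix B: Proofs of Propositions and Lemmas

Since all the laws involved charge $0$, either factor of a convolution determines the other, by division of power series. We use this without further comment.

**Lemma 7.** *Suppose $R=\infty$. Let $(P_A,P_B)$ and $(\tilde P_A,\tilde P_B)$ be defined on one probability space, each pair having the prior distribution, with $P_A*P_B=\tilde P_A*\tilde P_B$. Then $\{\tilde P_A,\tilde P_B\}=\{P_A,P_B\}$ a.s.*

**Proof.** Suppose first that both base measures are light. By symmetry, assume $\sum\alpha^A_{j+1}/\alpha^A_j=\infty$. The zeros of the generating functions of $\tilde P_A$ and $\tilde P_B$ split $Z(fg)$ into two non-empty sets. The first is balanced, by Lemma 4. By Lemma 6 it is $Z(f)$ or $Z(g)$, and so $\tilde P_A$ is $P_A$ or $P_B$.

Now suppose that $\alpha^A+\alpha^B$ is not light, and put $M(x)=\sum_{j>x}(\alpha^A_j+\alpha^B_j)$. If $M(6x)/M(x)$ tended to $0$, then $M$ would decay faster than every power. So there are $\delta>0$ and integers $x_k\to\infty$ with $M(6x_k)\ge\delta M(x_k)$. Passing to a subsequence, assume $\sum_kM(x_k)<\infty$.

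Pool the gamma weights of $A$ and $B$ located beyond $x$, and divide them by their total. The resulting shares are Dirichlet with total parameter $M(x)$. The largest share is at least the sum of the squared shares, whose mean is at least $1/(1+M(x))$. Hence, a.s., the largest share tends to $1$ along $x=x_k$ and along $x=2x_k$. The normalizing constants do not depend on $x$, so the same holds for the pooled probabilities $\{P_A(j),P_B(j):j>x\}$, and therefore also for the pair with tildes.

Among the gamma weights beyond $x_k$, the share located beyond $6x_k$ has mean at least $\delta$. So it exceeds $\delta/2$ with probability at least $\delta/2$. That this happens infinitely often is a tail event of the independent weights, and so has probability one.

Fix a realization and pass to such a subsequence, writing $x=x_k$. Eventually, the largest of the $P_A(j),P_B(j)$, $j>x$, has some size $w$ and a location $m>6x$. Let $Q$ be the member of the pair to which it does *not* belong. Define $\tilde w,\tilde m,\tilde Q$ in the same way from $\tilde P_A(j),\tilde P_B(j)$, $j>2x$. Along a further subsequence, $Q$ and $\tilde Q$ are fixed. Extend them by $0$ to the negative integers.

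If $i+j>4x$, then $i$ or $j$ exceeds $2x$. The terms of the convolution that do not use the largest weight have negligible total mass, so

$$\sum_{n>4x}|P_X(n)-wQ(n-m)|=o(w),\qquad\sum_{n>4x}|P_X(n)-\tilde w\tilde Q(n-\tilde m)|=o(\tilde w).$$

Moreover, eventually,

$$\tilde w\le\sum_{n>2x}P_X(n)\le\sum_{j>x}\big(P_A(j)+P_B(j)\big)\le2w .$$

It follows that

$$\sum_{n>4x}\Big|Q(n-m)-\frac{\tilde w}{w}\tilde Q(n-\tilde m)\Big|\to0.\tag{B.1}$$

Since $Q(0)>0$, the term $n=m$ shows that, eventually, $\tilde m\le m$, the difference $m-\tilde m$ is bounded, and $\tilde w/w$ is bounded away from $0$. In particular $\tilde m>4x$. Since $\tilde Q(0)>0$, the term $n=\tilde m$ then gives $\tilde m=m$. Now (B.1) forces $Q$ and $\tilde Q$ to be proportional, hence equal. $\square$

We next prepare for the case $R<\infty$, in which both base measures are light. As $P[\tau_{j+1}<3\tau_j]\le3\alpha^A_{j+1}/\alpha^A_j$, a.s. $\tau_{j+1}\ge3\tau_j$ for large $j$. With (A.1), the ratios $\rho_j=a_{j-1}/a_j$ then satisfy

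$$\log(\rho_{j+1}/\rho_j)=\tau_{j+1}-2\tau_j+\tau_{j-1}+O(\log j)\to\infty.\tag{B.2}$$

For large $j$ and $x=4\rho_j$, the terms $a_ix^i$ decrease by a factor of at least $4$ at each step away from $i=j$. So $f(-4\rho_j)$ has sign $(-1)^j$, as in the classical argument of Hutchinson (1923). Thus $f$ has negative zeros of arbitrarily large modulus.

Call $x>0$ *regular* for $f$ if, for some $m$, the terms $a_ix^i$ increase strictly on $i\le m$ and decrease strictly on $i>m$. By (B.2), all large $x$ are regular. If $f(z)=(z+r)f_1(z)$, the coefficients $u_j$ of $f_1$ satisfy

$$u_jr^{j+1}=\sum_{i\le j}(-1)^{j-i}a_ir^i=\sum_{i>j}(-1)^{i-j-1}a_ir^i.\tag{B.3}$$

For regular $r$, the first expression gives $u_j>0$ for $j\le m$. The second gives $0<u_j\le a_{j+1}$ for $j\ge m$. All of this applies to $g$ as well.

Let $J,J'\subset(0,\infty)$ be disjoint compact intervals with rational endpoints. Say that a pair $(f,g)$ is *separated* if $f(-x)$ and $g(-x)$ each have exactly one zero in $J\cup J'$, these zeros $r$ and $s$ being simple and interior to $J$ and $J'$, respectively. For such a pair write $f=(z+r)f_1$ and $g=(z+s)g_1$, and define

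$$\Phi(f,g)=\big((z+s)f_1,\ (z+r)g_1\big).$$

Let $\Omega$ be the event that $(f,g)$ is separated and all points of $J\cup J'$ are regular for both functions. On $\Omega$, the new pair has positive coefficients and the same product as the old one.

**Lemma 8.** *Suppose $R<\infty$. If $\mathcal N$ is a Borel set of pairs of coefficient sequences with $P[(f,g)\in\mathcal N]=0$, then $P[\Omega,\ \Phi(f,g)\in\mathcal N]=0$.*

**Proof.** We pass to the limit from polynomials, as is done in the tolerance arguments of Ghosh and Peres (2017).

On the open set of separated pairs of real polynomials of degree $N$, the map $\Phi$ is injective. In the coordinates $(r,f_1,s,g_1)$, Lebesgue measure on the coefficients has density $|f_1(-r)g_1(-s)|$, and $\Phi$ exchanges $r$ and $s$. Its absolute Jacobian is therefore

$$\left|\frac{f_1(-s)\,g_1(-r)}{f_1(-r)\,g_1(-s)}\right|.\tag{B.4}$$

Let $f^N,g^N$ be the truncations of $f,g$ at degree $N$, and let $\pi_N$ be the joint density of their coefficients. Let $\Delta_N$ be the product of (B.4) and $(\pi_N\circ\Phi)/\pi_N$, evaluated at $(f^N,g^N)$. A change of variables gives, for every Borel $\chi\ge0$,

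$$E\big[\Delta_N\,\chi(\Phi(f^N,g^N));\ (f^N,g^N)\text{ separated}\big]\le E\big[\chi(f^N,g^N)\big].\tag{B.5}$$

On $\Omega$, Hurwitz's theorem shows that $(f^N,g^N)$ is separated for large $N$, with zeros $r_N\to r$ and $s_N\to s$. The factor (B.4) converges to a finite positive limit.

Formula (B.3) applies to the truncations for $j<N$, and $u_N=0$. So the new coefficients $a_j^*=a_j+(s_N-r_N)u_j$, $j\le N$, are positive and converge to the corresponding coefficients of $\Phi(f,g)$. Beyond an index not depending on $N$, they satisfy $|a_j^*/a_j-1|\le K/\rho_{j+1}$. This bound is summable, by (B.2). By dominated convergence of the logarithms,

$$\prod_{j\le N}(a_j^*/a_j)^{\alpha^A_j-1}e^{a_j-a_j^*}$$

has a finite positive limit. The same holds for $g$. Hence $\Delta_N\to\Delta>0$ a.s. on $\Omega$.

Take $\chi\ge0$ bounded and continuous for coefficientwise convergence. Fatou's lemma in (B.5) gives

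$$E\big[\Delta\,\chi(\Phi(f,g));\ \Omega\big]\le E[\chi(f,g)].$$

This inequality between finite measures on a metric space extends to indicators of Borel sets. Apply it to $\mathcal N$. $\square$

**Proof of Proposition 1.** Suppose $R=\infty$. Draw $(\tilde P_A,\tilde P_B)$ from the conditional distribution of $(P_A,P_B)$ given $P_X$, conditionally independently of $(P_A,P_B)$. Lemma 7 shows that $\nu(\{P_A,P_B\})=1$ a.s. The two points are distinct, because $P_A(0)$ and $P_B(0)$ are independent and have densities.

By Kakutani (1948), two product measures with equivalent factors are equivalent or singular according as the product of the Hellinger affinities is positive or zero. For gamma laws with bounded shapes $s,t$, the affinity is

$$\frac{\Gamma((s+t)/2)}{\sqrt{\Gamma(s)\Gamma(t)}}=\frac{e^{O(s+t)}}{\cosh\big(\tfrac12\log(s/t)\big)} .$$

The base measures are summable. So the laws of the two gamma sequences are equivalent if $D<\infty$ and singular if $D=\infty$. The total of each sequence has a positive density on $(0,\infty)$ and is independent of the normalized sequence. The same alternative therefore holds for the laws of $P_A$ and $P_B$.

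If $D=\infty$, some Borel set a.s. contains $\tilde P_A$ and omits $P_B$. Hence $\tilde P_A=P_A$, which is part 1.

If $D<\infty$, the laws of $(P_A,P_B)$ and $(P_B,P_A)$ are equivalent. Since $\nu$ has finite support, $\nu(\{P_A\})>0$ a.s. Exchanging the factors does not change $\nu$, so $\nu(\{P_B\})>0$ a.s. This is part 2.

Suppose $R<\infty$. As $f$ is entire, $\sigma_A^2$ is finite. Let $\nu_\sigma$ be its conditional distribution given $P_X$. Let $\mathcal N$ be the set of pairs $(f,g)$ for which $\nu_\sigma$ has finite support and $\sigma_A^2$ lies outside that support. This set has probability zero. By Lemma 8, a.s. $\Phi(f,g)\notin\mathcal N$ for all the countably many choices of $J,J'$ for which $\Omega$ holds.

These choices allow us to exchange any sufficiently distant zero $-r$ of $f$ with any sufficiently distant zero $-s$ of $g$. The exchange preserves $P_X$, and hence $\nu_\sigma$. The variance $\sigma_A^2$ is the second derivative of $\log f(e^t)$ at $t=0$, so the exchange replaces it by

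$$\sigma_A^2-\frac r{(1+r)^2}+\frac s{(1+s)^2}.$$

Infinitely many different values arise in this way. If the support of $\nu_\sigma$ were finite, it would have to contain all of them. This contradiction proves part 3. $\square$

**Proof of Proposition 2.** Let $(\tilde P_A,\tilde P_B,\tilde P_C)$ be a conditionally independent copy of the triple, given $(P_X,P_Y)$. It suffices to show that $\tilde P_A=P_A$ a.s.

If all three base measures are light, $Z(f)$, $Z(g)$ and $Z(h)$ are a.s. disjoint. So $Z(f)$ is the set of common zeros of the generating functions of $P_X$ and $P_Y$. The same description applies to the copy, and hence $\tilde P_A=P_A$. This is the common-zero argument of blind channel identification (Xu, Liu, Tong and Kailath (1995)).

For the other cases, note that a sequence which is not light has $\sum\alpha_{j+1}/\alpha_j=\infty$. If $\alpha^A$ is not light, Lemma 7 applies to both margins. It gives $\tilde P_A\in\{P_A,P_B\}\cap\{P_A,P_C\}$, and this intersection is $\{P_A\}$ because $P_B\ne P_C$ a.s.

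Finally, suppose $\alpha^A$ is light and, say, $\alpha^B$ is not. Then $R=\infty$. Also $\alpha^B_j/\alpha^A_j$ is unbounded, so $D=\infty$. By Proposition 1, $P_X$ alone determines $P_A$. $\square$
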